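# The Tradeoff Theorem for Tilted Empirical Risk Minimization: A Counterexample and a Short Proof of the Corrected Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted empirical risk minimization (TERM) replaces the average loss by an exponential mean with a real parameter $t$. The main theorem of Li, Beirami, Sanjabi, and Smith asserts that, for generalized linear models, the $\tau$-tilted loss of the $t$-tilted solution decreases in $t$ for $t<\tau$ and increases for $t>\tau$. We show that this theorem cannot be proved at full strength, because it is false. Three samples in the plane satisfy all of its assumptions and violate its conclusion. We then give a proof of a few lines for the case where the sufficient statistics lie on a line. No weaker condition on the statistics alone suffices: every other admissible dataset violates the theorem for some quadratic model. Finally, we prove the conclusion for arbitrary smooth losses, in any dimension, when $\tau$ lies in an explicit interval around $t$.

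## 1 Introduction

Given losses $f_i(\theta)=f(x_i;\theta)$, $i\in[N]$, on an open set $\Theta\subseteq\mathbb R^d$, empirical risk minimization selects a minimizer of

$$\overline R(\theta):=\frac1N\sum_{i\in[N]}f_i(\theta).\tag{1}$$

Li et al. [1] study the larger family of objectives

$$\widetilde R(t;\theta):=\frac1t\log\Big(\frac1N\sum_{i\in[N]}e^{tf_i(\theta)}\Big),\qquad \widetilde R(0;\theta):=\overline R(\theta),\tag{2}$$

which runs from the min-loss at $t=-\infty$ to the max-loss at $t=+\infty$. Let $\breve\theta(t)$ minimize $\widetilde R(t;\cdot)$. The result they call their main theorem [1, Theorem 1] concerns generalized linear models (GLMs), $f_i(\theta)=A(\theta)-\theta^\top T_i$, with a strict saddle property. It states that

$$\operatorname{sign}\frac{\partial}{\partial t}\widetilde R\big(\tau;\breve\theta(t)\big)=\operatorname{sign}(t-\tau)\qquad\text{for all }t,\tau\in\mathbb R.\tag{3}$$

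We call (3) the *sign law*. The tradeoffs between the average loss and the max- or min-loss [1, Theorems 2 and 3] are deduced from it. Variance reduction [1, Theorem 4] is argued in the same way.

**The sign law is false under the stated assumptions.** Three examples show where it holds and where it fails.

*(a) Statistics on a line:* Suppose that the $T_i$ are collinear, as they are whenever $d=1$ or $N=2$. Increasing $t$ then pulls all losses toward their tilted mean at a common relative rate, and (3) follows at once.

*(b) Three points in the plane:* Take $A(\theta)=\frac12\|\theta\|^2$ and the statistics $(2010,56)$, $(2003,-42)$, $(1996,7)$. As $t$ goes from $0$ to $+\infty$, the solution travels from $(2003,7)$ to $(1996,7)$. Up to constants, the average loss and the max-loss are half the squared distances to these two endpoints. The endpoints are $7$ apart, but the path visits $(2000,0)$, which is more than $7$ from each. Neither loss is monotone.

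*(c) Point estimation:* For the squared loss on the data $-6,-2,-2,5,5$, a small positive tilt moves the estimate away from the worst-fitted sample, so the max-loss increases.

**Contributions.** We give a short proof of the sign law and of the tradeoff and variance theorems for collinear statistics. It uses one covariance identity in place of the log-partition calculus of [1, Appendices D and E]. We disprove [1, Theorems 1–4] in general and show that collinearity cannot be relaxed. We also prove a version of (3) for nearby tilts that needs no GLM structure.

## 2 Tilted Solutions: Properties & Interpretations

This section describes the results. Formal statements and complete proofs are in the appendix, and none of them relies on a result of [1].

**General properties.** Fix $t$. Let $\ell_i=f_i(\breve\theta(t))$, and let $\dot\ell_i$ be its derivative in $t$. Write $\mathbb E_\tau$ and $\operatorname{Cov}_\tau$ for the mean and covariance under weights proportional to $e^{\tau\ell_i}$. The derivative in (3), viewed as a function $g$ of $\tau$, satisfies

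$$g(\tau)=\mathbb E_\tau\dot\ell,\qquad g(t)=0,\qquad g'(\tau)=\operatorname{Cov}_\tau(\ell,\dot\ell)$$

(Lemma 1). The sign law therefore holds as long as the losses stay negatively correlated with their rates of change.

**(Interpretation 1) On a line, tilting contracts the losses.** With collinear statistics the correlation is exactly $-1$, whatever the weights.

> **Theorem** (Theorem 1 and Corollary 1, Appendix C). *Under the assumptions of [1], if the $T_i$ are collinear, then $\dot\ell_i=-\lambda(\ell_i-\mathbb E_t\ell)$ for some $\lambda>0$. Hence the sign law, both tradeoffs, and variance reduction hold.*

**(Interpretation 2) In general, the tradeoff is local.** Second-order optimality makes the correlation negative at $\tau=t$, and a limited change of weights cannot reverse its sign.

> **Theorem** (Theorem 2, Appendix C). *Consider any smooth losses and a nondegenerate solution with $\breve\theta'(t)\neq0$. Let $\Delta$ be the range of the losses, and let $-\rho$ be the correlation of $\ell$ and $\dot\ell$ at tilt $t$. Then $\rho>0$, and the sign law holds whenever $\tanh(|\tau-t|\Delta/2)\le\rho$.*

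**(Interpretation 3) Off a line, the solution can take a detour.** The argument in [1] expresses $g(\tau)$ as $\theta^\top VH^{-1}W\theta$. Here $V$ is a covariance matrix, $H$ is the Hessian, and $W$ is an integral of covariance matrices. The sign is then read off from the definiteness of the three factors. This step is valid for scalars, but the quadratic form of a product of positive definite matrices can be negative.

> **Theorem** (Theorems 3 and 4, Appendix D). *Theorems 1–4 of [1] fail for $d=2$ and $N=3$. Moreover, for any non-collinear statistics spanning $\mathbb R^d$, some quadratic $A$ satisfies all the assumptions and violates the sign law.*

**(Interpretation 4) The quantile bound is unaffected.** The remaining theorem highlighted in [1] bounds the fraction of large losses. It is correct, and it is an instance of Markov's inequality (Appendix E).

## 3 Related Work

**Tilted objectives.** The closest work is [1], from which we take the setting and the idea of differentiating the optimality condition in $t$. The gradient formula for (2) is older [3], and the fact that a tilted mean has a covariance as its derivative is standard for exponential families [4]. The journal version of [1] states variance reduction as a local property of a tilted variance [2, Theorem 3]. Our Theorem 2 is in the same spirit, and our counterexamples do not concern that local statement. We know of no earlier counterexample to (3), and of no argument for it other than the one in [1].

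**Comparative statics under risk.** Minimizing (2) amounts to maximizing an exponential utility, and portfolio theory has a similar divide. With one risky asset, greater risk aversion reduces exposure [5]. With several risky assets, such comparisons generally need further hypotheses [6, 7]. We use these results only as analogies.

**Angles under a change of inner product.** The polarization step in Theorem 2 is a case of the generalized Wielandt inequality; see Lin and Sinnamon [8]. We prove the case we need directly.

## 4 Conclusion

The sign law for TERM has a short proof when the statistics are collinear, because increasing the tilt contracts the loss vector. For any other admissible dataset it fails for some model. In general it holds on an interval of tilts that can be computed from a single solution. Outside that interval, a larger tilt can increase the max-loss or the variance.

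# Appendix

## A Notation & Assumptions

Let $w_i(\tau;\theta):=e^{\tau f_i(\theta)}/\sum_je^{\tau f_j(\theta)}$. Differentiating (2) gives, for every $\tau\in\mathbb R$,

$$\nabla\widetilde R(\tau;\theta)=\sum_iw_i(\tau;\theta)\nabla f_i(\theta).\tag{4}$$

The first two assumptions below are the hypotheses of [1, Theorem 1], numbered 3 and 4 there.

**Assumption 1** (GLM). We have $f_i(\theta)=A(\theta)-\theta^\top T_i$, where $A$ is convex and $C^2$, with $\beta_{\min}I\preceq\nabla^2A\preceq\beta_{\max}I$ for positive constants $\beta_{\min},\beta_{\max}$. Also $\sum_iT_iT_i^\top\succ0$, and the gradients $\nabla f_i$ have no common zero.

**Assumption 2** (Strict saddle). For every $t$, the function $\widetilde R(t;\cdot)$ attains its minimum. Its Hessian is positive definite at each local minimum and has a negative eigenvalue at each other stationary point.

In a GLM, (4) and its derivative read

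$$\nabla\widetilde R(t;\theta)=\nabla A(\theta)-\sum_iw_i(t;\theta)T_i,\qquad \nabla^2\widetilde R(t;\theta)=\nabla^2A(\theta)+tV(t;\theta),\tag{5}$$

where $V(t;\theta)$ is the covariance matrix of the $T_i$ under $w(t;\theta)$. We write $\mu$ and $V_0$ for their mean and covariance under uniform weights.

**Assumption 3** (Regular solution at $t$). The $f_i$ are $C^2$, the path $\breve\theta$ is continuous at $t$, and $H:=\nabla^2\widetilde R(t;\breve\theta(t))\succ0$.

Under Assumption 3, the implicit function theorem applied to (4) shows that $\breve\theta$ is $C^1$ near $t$. With all gradients evaluated at $\breve\theta(t)$, put

$$v:=\breve\theta'(t),\qquad \ell_i:=f_i(\breve\theta(t)),\qquad\dot\ell_i:=v^\top\nabla f_i,\qquad g(\tau):=\frac{\partial}{\partial t}\widetilde R(\tau;\breve\theta(t)).$$

The symbols $\mathbb E_\tau$, $\operatorname{Var}_\tau$, $\operatorname{Cov}_\tau$ refer to the weights $w(\tau;\breve\theta(t))$.

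**Remark 1.** Assumption 3 adds only continuity of the path to Assumptions 1 and 2. This is implicit in [1], where $\breve\theta$ is differentiated. For $\Theta=\mathbb R^d$ it is automatic, as follows.

By (5) and strong convexity, all stationary points lie in one compact set. So the closed set $S=\{(t,\theta):\nabla\widetilde R=0,\ \nabla^2\widetilde R\succeq0\}$ projects properly to the $t$-axis. Assumption 2 makes the Hessian invertible on $S$, so the projection is also a local homeomorphism, and hence a covering. Its fiber over $t=0$ is a single point. Thus $S$ is the graph of a continuous function, which is $\breve\theta$.

## B Basic Properties of Tilted Solutions

**Lemma 1** (Covariance identities). *Under Assumption 3,*

$$\mathbb E_t\nabla f=0,\qquad Hv=-\operatorname{Cov}_t(\ell,\nabla f),\tag{6}$$

$$g(\tau)=\mathbb E_\tau\dot\ell,\qquad g(t)=0,\qquad g'(\tau)=\operatorname{Cov}_\tau(\ell,\dot\ell).\tag{7}$$

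*Proof.* Since $\partial_\tau w_i=w_i(\ell_i-\mathbb E_\tau\ell)$, any fixed $u_1,\dots,u_N$ satisfy

$$\partial_\tau\mathbb E_\tau u=\operatorname{Cov}_\tau(\ell,u).\tag{8}$$

By (4) and (8), the equations in (6) are the identity $\nabla\widetilde R(t;\breve\theta(t))=0$ and its derivative in $t$. The chain rule and (4) give $g(\tau)=\mathbb E_\tau\dot\ell$. The rest of (7) follows from (6) and (8). ∎

**Lemma 2** (The losses differ). *Under Assumptions 1 and 2, the losses at $\breve\theta(t)$ are not all equal.*

*Proof.* Suppose they are all equal at $\theta=\breve\theta(t)$. Then the weights at $\theta$ are uniform for every tilt $s$. So $\theta$ is stationary for every $s$, with Hessian $\nabla^2A(\theta)+sV_0$. We have $V_0\ne0$, since otherwise the $\nabla f_i(\theta)$ would coincide and therefore all vanish. The smallest eigenvalue of the Hessian is thus positive at $s=0$ and negative for very negative $s$. It is zero somewhere in between, which Assumption 2 forbids. ∎

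## C The Sign Law

**Theorem 1** (Sign law for collinear statistics). *Under Assumptions 1–3, suppose that $T_1,\dots,T_N$ lie on an affine line. Then there is $\lambda>0$ such that*

$$\dot\ell_i=-\lambda(\ell_i-\mathbb E_t\ell)\qquad\text{for all }i,\tag{9}$$

*and $\operatorname{sign}g(\tau)=\operatorname{sign}(t-\tau)$ for every $\tau\in\mathbb R$.*

*Proof.* Write $T_i=T_1+c_iz$ with $z\neq0$, and let $\theta=\breve\theta(t)$. Up to terms independent of $i$, we have $\ell_i=-c_i\theta^\top z$ and $\nabla f_i=-c_iz$. Lemma 2 gives $\theta^\top z\ne0$. Since $\mathbb E_t\nabla f=0$, it follows that

$$\nabla f_i=(\ell_i-\mathbb E_t\ell)\,u,\qquad u:=z/(\theta^\top z).$$

By (6), $v=-\operatorname{Var}_t(\ell)H^{-1}u$. This gives (9) with $\lambda=\operatorname{Var}_t(\ell)\,u^\top H^{-1}u>0$. By (7),

$$g(\tau)=\lambda\,(\mathbb E_t\ell-\mathbb E_\tau\ell).$$

Finally, $\mathbb E_\tau\ell$ is strictly increasing in $\tau$, because by (8) its derivative is $\operatorname{Var}_\tau(\ell)>0$. ∎

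The proof does not use $\sum_iT_iT_i^\top\succ0$. If that condition is kept, collinearity forces $d\le2$.

**Corollary 1** (Tradeoffs and variance reduction). *In the setting of Theorem 1, the max-loss and the empirical variance of the losses have negative derivative in $t$. The min-loss has positive derivative, and the derivative of the average loss has the sign of $t$.*

*Proof.* We have $\min_i\ell_i<\mathbb E_t\ell<\max_i\ell_i$, and by (9) tied losses have equal derivatives. This gives the claims for the max-loss and min-loss. The variance has derivative $2\operatorname{Cov}_0(\ell,\dot\ell)=-2\lambda\operatorname{Var}_0(\ell)<0$. The average loss has derivative $g(0)$. ∎

**Theorem 2** (Sign law for nearby tilts). *Under Assumption 3 alone, suppose that $v\ne0$. Let*

$$\Delta:=\max_i\ell_i-\min_i\ell_i,\qquad\rho:=\frac{-\operatorname{Cov}_t(\ell,\dot\ell)}{\sqrt{\operatorname{Var}_t(\ell)\operatorname{Var}_t(\dot\ell)}}.$$

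*Then $\rho\in(0,1]$, and $\operatorname{sign}g(\tau)=\operatorname{sign}(t-\tau)$ whenever $\tanh(|\tau-t|\Delta/2)\le\rho$.*

*Proof.* By (6), $\operatorname{Cov}_t(\ell,\dot\ell)=-v^\top Hv<0$. So neither vector is constant, $\Delta>0$, and $\rho\in(0,1]$. Let $p$ and $q$ be the positive multiples of $\ell$ and $-\dot\ell$ with $\operatorname{Var}_t(p)=\operatorname{Var}_t(q)=1$.

Fix $\nu$ strictly between $t$ and $\tau$. Let $m$ and $M$ be the least and greatest of the ratios $w_i(\nu;\breve\theta(t))/w_i(t;\breve\theta(t))$. Then $M/m=e^{|\nu-t|\Delta}$, so

$$\frac{M-m}{M+m}=\tanh\frac{|\nu-t|\Delta}{2}<\rho.$$

The formula $\operatorname{Var}(u)=\min_c\mathbb E(u-c)^2$ gives $m\operatorname{Var}_t\le\operatorname{Var}_\nu\le M\operatorname{Var}_t$. Therefore

$$4\operatorname{Cov}_\nu(p,q)=\operatorname{Var}_\nu(p+q)-\operatorname{Var}_\nu(p-q)\ge2m(1+\rho)-2M(1-\rho)>0.$$

By (7), $g'(\nu)<0$ for all such $\nu$, and $g(t)=0$. ∎

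Under Assumptions 1 and 2, the condition $v\neq0$ is automatic. Indeed, $\breve\theta(t)^\top\nabla f_i-\ell_i$ does not depend on $i$, so (6) and Lemma 2 give $\breve\theta(t)^\top Hv=-\operatorname{Var}_t(\ell)<0$.

## D Failure of the Sign Law

A counterexample must satisfy Assumption 2 for all $t$, including negative $t$, where the objective need not be convex. The next lemma handles this.

**Lemma 3** (Separated losses). *Let $\Theta=\mathbb R^d$ and $f_i(\theta)=A(\theta)-\theta^\top T_i$, where $A$ is quadratic with $\nabla^2A\succeq\beta I$ and $\beta>0$. Put*

$$D:=\{\theta:\nabla A(\theta)\in\operatorname{conv}(T_1,\dots,T_N)\},\qquad\delta:=\max_{i,j}\|T_i-T_j\|.$$

*Suppose that $|f_i-f_j|\ge\gamma>0$ on $D$ whenever $T_i\ne T_j$, and that $(N-1)\delta^2<e\beta\gamma$. Then each $\widetilde R(t;\cdot)$ has exactly one stationary point. This point lies in $D$ and is the global minimizer, and Assumptions 2 and 3 hold for all $t$.*

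*Proof.* A minimizer exists because $\widetilde R(t;\theta)\ge\min_if_i(\theta)\to\infty$ as $\|\theta\|\to\infty$. By (5), every stationary point lies in the convex set $D$. It suffices to show that the Hessian is positive definite on $D$. This gives uniqueness, and the implicit function theorem then gives continuity in $t$.

For $t\ge0$, positive definiteness is immediate from (5). Let $t<0$ and $\theta\in D$, and let $j$ index a smallest loss at $\theta$. Then $w_i\le e^{-|t|\gamma}$ whenever $T_i\ne T_j$. For any unit vector $\xi$,

$$|t|\,\xi^\top V(t;\theta)\,\xi\le|t|\sum_iw_i\big(\xi^\top(T_i-T_j)\big)^2\le(N-1)\delta^2\,|t|e^{-|t|\gamma}\le\frac{(N-1)\delta^2}{e\gamma}<\beta.$$

Now apply (5). ∎

**Theorem 3** (Three-sample counterexample). *Let $\Theta=\mathbb R^2$, $A(\theta)=\frac12\|\theta\|^2$, $L=\pm2000$, and*

$$T_1=(L+10,\,56),\qquad T_2=(L+3,\,-42),\qquad T_3=(L-4,\,7).$$

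*Then Assumptions 1–3 hold for all $t$, and the solutions behave as follows.*

*(a) For $L=2000$, each of these occurs at some $t>0$: the average loss has negative derivative, the max-loss has positive derivative, and the variance has positive derivative. Hence Theorems 1, 2, and 4 of [1] are false.*

*(b) For $L=-2000$, each of these occurs at some $t<0$: the average loss has positive derivative, and the min-loss has negative derivative. Hence Theorem 3 of [1] is false.*

*Proof.* The $T_i$ are not collinear, so Assumption 1 holds. For $\theta=(x,y)$,

$$f_2-f_1=7x+98y,\qquad f_3-f_2=7x-49y.\tag{10}$$

The set $D$ is the triangle with vertices $T_i$. On it, $x$ has the sign of $L$, $|x|\ge1990$, and $|y|\le56$. So both differences in (10) have the sign of $L$ and absolute value at least $13930-5488>8000$. Also $\delta^2=9653$, and $2\cdot9653<8000e$. Lemma 3 applies with $\beta=1$ and $\gamma=8000$. Thus $\breve\theta(t)$ is the unique solution of

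$$\theta=\sum_iw_i(t;\theta)T_i.\tag{11}$$

We locate three points of the path.

- At $t=0$, the solution is $\mu=(L+3,7)$.
- At $t_*:=(\log2)/(7L)$, the solution is $(L,0)$. Indeed, by (10) the weights at that point are $(1,2,4)/7$. Then (11) holds because $10+6-16=0$ and $56-84+28=0$.
- As $t\to\operatorname{sign}(L)\cdot\infty$, we have $w_3\to1$ uniformly on $D$, so $\breve\theta(t)\to T_3$.

Up to additive constants, $\overline R(\theta)=\frac12\|\theta-\mu\|^2$ and $f_3(\theta)=\frac12\|\theta-T_3\|^2$. By (10), the variance of the three losses is $\frac{98}{3}(x^2+7xy+49y^2)$. These quantities take the following values.

| $t$ | $\breve\theta(t)$ | $\lVert\breve\theta-\mu\rVert^2$ | $\lVert\breve\theta-T_3\rVert^2$ | $x^2+7xy+49y^2$ |
|---|---|---|---|---|
| $0$ | $(L+3,7)$ | $0$ | $49$ | $L^2+55L+2557$ |
| $t_*$ | $(L,0)$ | $58$ | $65$ | $L^2$ |
| $\to\operatorname{sign}(L)\cdot\infty$ | $(L-4,7)$ | $49$ | $0$ | $L^2+41L+2221$ |

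For $L=2000$, we have $t_*>0$, and $f_3$ is the max-loss on $D$. The max-loss is larger at $t_*$ than at $0$. For all large $t$, the average loss is smaller than at $t_*$ and the variance is larger. The mean value theorem gives (a). In particular, (3) fails for $\tau=0$ and some $t>0$.

For $L=-2000$, we have $t_*<0$, and $f_3$ is the min-loss on $D$. The min-loss is smaller at $0$ than at $t_*$. The average loss is larger at $t_*$ than at all very negative $t$. The mean value theorem gives (b). ∎

**Theorem 4** (Collinearity is necessary). *Let $T_1,\dots,T_N\in\mathbb R^d$ be non-collinear, with $\sum_iT_iT_i^\top\succ0$. Then there is a quadratic $A$ on $\mathbb R^d$ such that Assumptions 1–3 hold for all $t$, but at $t=0$ we have $g(\tau)>0$ for all large $\tau$, contrary to (3).*

*Proof.* Non-collinearity means $\operatorname{rank}V_0\ge2$. By avoiding finitely many proper subspaces, we can choose $\theta_0$ with

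$$\theta_0^\top T_i\ne\theta_0^\top T_j\ \text{ whenever }T_i\ne T_j,\qquad V_0\theta_0\notin\mathbb R\,(T_i-\mu)\ \text{ for all }i.$$

Let $k$ minimize $\theta_0^\top T_k$. Then $\theta_0^\top T_k<\theta_0^\top\mu$, so $b:=T_k-\mu$ is nonzero. Hence $a:=V_0\theta_0$ and $b$ are linearly independent.

Extend $a,\,b-a$ to a basis of $\mathbb R^d$. Let $C\succ0$ be the matrix of the inner product that makes this basis orthonormal, so that $a^\top Cb=1$. For $\varepsilon>0$, put

$$A(\theta):=\frac1{2\varepsilon}(\theta-\theta_0)^\top C^{-1}(\theta-\theta_0)+\mu^\top\theta.$$

Assumption 1 holds. As $\varepsilon\to0$, the set $D=\theta_0+\varepsilon C(\operatorname{conv}(T_1,\dots,T_N)-\mu)$ shrinks to $\theta_0$, and the least eigenvalue of $\nabla^2A$ tends to infinity. The differences $f_i-f_j$ do not depend on $\varepsilon$. So Lemma 3 applies for small $\varepsilon$.

At $t=0$ we have $\breve\theta(0)=\theta_0$, $\nabla f_i=\mu-T_i$, $H=C^{-1}/\varepsilon$, and $\operatorname{Cov}_0(\ell,\nabla f)=a$. By (6), $v=-\varepsilon Ca$. The largest loss is attained exactly when $T_i=T_k$, so (7) gives

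$$\lim_{\tau\to+\infty}g(\tau)=\dot\ell_k=\varepsilon\,a^\top Cb=\varepsilon>0.\qquad∎$$

**Remark 2** (Squared loss). The loss $f_i(\theta)=\frac12(\theta-x_i)^2$ is not of the form in Assumption 1, because of the sample-dependent term $x_i^2/2$. This term matters even for $d=1$. For the data $-6,-2,-2,5,5$ and $t=0$, we have $\breve\theta(0)=0$ and $H=1$, and (6) gives $v=\frac1{10}\sum_ix_i^3=\frac95$. The largest loss belongs to $x_i=-6$ and has derivative $6v>0$. This is example (c) of Section 1.

## E The Quantile Bound

For completeness we include [1, Theorem 9]. The proof is the original one, rephrased so that the sign of $t$ plays no role.

**Proposition 1.** *Suppose that $f_*:=\inf_\theta\min_if_i(\theta)$ is finite, and let $a>f_*$. For all $\theta$ and $t$,*

$$\frac1N\,\#\{i:f_i(\theta)\ge a\}\le\frac{e^{t\widetilde R(t;\theta)}-e^{tf_*}}{e^{ta}-e^{tf_*}},$$

*where the right side means $(\overline R(\theta)-f_*)/(a-f_*)$ at $t=0$.*

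*Proof.* The function $\varphi(z)=\int_{f_*}^ze^{ts}\,ds$ is nonnegative and strictly increasing on $[f_*,\infty)$. By Markov's inequality, the left side is at most $\frac1N\sum_i\varphi(f_i(\theta))/\varphi(a)$, which equals the right side. ∎

Taking $\theta=\breve\theta(t)$ and optimizing over $t$ gives the bound in [1, Theorem 10].
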